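# A Braess-Type Paradox in Large Fully Loaded and Overloaded Rayleigh Parallel Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare two games played by $K$ selfish transmitters over $S\ge2$ parallel channels, assuming equal bandwidths, equal power budgets, i.i.d. Rayleigh fading and single-user decoding. In the power allocation game a transmitter may spread its power, and in the channel selection game it must use one channel. Perlaza, Lasaulce and Debbah proved that, for $K=S=2$ and high signal-to-noise ratio (SNR), some equilibrium of the restricted game has at least the sum rate of the unrestricted equilibrium. For other networks with $K\ge S$ they gave numerical evidence. We prove this Braess-type paradox at every fixed SNR, for all sufficiently large $K$ and all $2\le S\le K$: the potential-maximizing channel selection equilibrium has strictly larger expected sum rate than the power allocation equilibrium. With probability tending to one, it is strictly better unless the two coincide. We also show that the high-SNR statement for almost every channel realization holds if and only if $K=S$.

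## I. Introduction

In a parallel multiple access channel (MAC), several transmitters reach one receiver over a common set of orthogonal channels. When each transmitter maximizes its own rate, two games arise. In the power allocation (PA) game any division of the power is allowed. In the channel selection (CS) game all the power goes to one channel. Although the second game offers fewer actions, its Nash equilibria (NE) can have a larger sum rate. This is a paradox of the type found by Braess [4].

The effect was observed by simulation in [2], in networks with about as many transmitters as channels, or more. The main result of Perlaza, Lasaulce and Debbah [1, Prop. 12] proves it, as a weak inequality, for two transmitters and two channels once the SNR exceeds a threshold that depends on the gains. For other sizes and for finite SNR, [1] relies on numerical examples. We know of no later proof for these cases.

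Related effects have been studied in other models. Simulations for the two-user interference channel appear in [5], limits on the number of channels per transmitter are analyzed in [6], and paradoxes caused by improved radio technology are constructed in [7]. Bistritz and Leshem [8] show that strong interference makes channel selection equilibria permutations. We use the same observation in the high-SNR regime.

Our contributions, all for the symmetric Rayleigh model of Sec. II, are the following.

- For every fixed SNR, all large $K$ and all $2\le S\le K$, the potential-maximizing NE of the CS game has strictly larger expected sum rate than the NE of the PA game. With probability tending to one, it is strictly better unless the two equilibria coincide, and they coincide with probability $O(S^{-1/2})$ (Theorem 2).
- If moreover $K\ge S(\ln K)^{50}$, which covers fixed $S$ and large $K$, the comparison extends to the worst pure NE of the CS game.
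- If $K\to\infty$ and $K/S$ tends to a limit in $(1,2)$, the ratio of the two sum rates in the first item tends to infinity in probability (Proposition 3).
- For fixed dimensions, the high-SNR statement of [1] holds almost surely when $K=S$, and fails with positive probability whenever $K\ne S$ (Theorem 1).

The main proof weighs two effects. Splitting power costs sum rate, because a rate is a convex function of the transmitter's share of the received power. Forbidding splitting, on the other hand, displaces the other transmitters. We show that the first effect dominates.

Several tools are borrowed. The potential is from [2], and uniqueness of the PA equilibrium is from [3]. We read Lagrange multipliers as prices, as in Eisenberg and Gale [10]. We also use randomized rounding [11], single-entry thresholds as in the isolation lemma [12], and a double count in the style of the switching method [13].

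Sec. II describes the models and Sec. III collects auxiliary results. Sec. IV contains the main results and Sec. V concludes. The longer proofs are in the appendices.

## II. Models

### A. System Model

There are $K$ transmitters and $S\ge2$ channels of equal bandwidth. Every transmitter has power $p_{\max}$ and every channel has noise power $\sigma^2$. Put $\mathrm{SNR}=p_{\max}/\sigma^2$ and $\nu=1/\mathrm{SNR}$. The gains $g_{ks}$ are independent exponential variables of mean one, fixed during the game.

Transmitter $k$ sends a fraction $x_{ks}\ge0$ of its power on channel $s$. Using full power is always strictly better, so we take $\sum_sx_{ks}=1$. The *level* of channel $s$ is
$$T_s(x)=\nu+\sum_kx_{ks}g_{ks}.$$
Let $h(y)=-\ln(1-y)$. Under single-user decoding, the individual rates and the sum rate are
$$u_k(x)=\sum_sh\!\left(\frac{x_{ks}g_{ks}}{T_s(x)}\right),\qquad U(x)=\sum_ku_k(x).$$
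Each summand equals $\ln(1+\mathrm{SINR})$, where SINR is the signal-to-interference-plus-noise ratio. The network spectral efficiency of [1], in bps/Hz, is $U/(S\ln2)$.

We write
$$\eta=K/S,\qquad \ell=\ln S,\qquad L=\ln K.$$
Except in Sec. IV-A and Appendix A, the SNR is fixed and $2\le S\le K$. The letters $c,C$ then denote positive constants depending only on the SNR, and $O(\cdot)$, $o(\cdot)$ refer to $K\to\infty$, uniformly in $S$.

### B. Game Models

In the PA game $\mathcal G_{(a)}$, transmitter $k$ chooses any probability vector $(x_{ks})_s$. In the CS game $\mathcal G_{(b)}$, it chooses a unit vector. Its utility is $u_k$ in both games. An NE is a pure action profile from which no transmitter gains by deviating alone.

Both games have the exact potential [1], [2], [9]
$$\Phi(x)=\sum_s\ln\frac{T_s(x)}{\nu}.$$
Hence a maximizer $x^*$ of $\Phi$ over the CS profiles is an NE of $\mathcal G_{(b)}$. Since $\prod_k(1-y_k)\ge1-\sum_ky_k$ for $y_k\in[0,1]$, the sum rate on channel $s$ is at most $\ln(T_s(x)/\nu)$. Equality holds if at most one transmitter uses $s$.

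## III. Auxiliary Results

### A. Known Results on $\mathcal G_{(a)}$

**Lemma 1** ([2]; [3, Thm. 1 and its proof]). *A profile $x$ is an NE of $\mathcal G_{(a)}$ if and only if it maximizes $\Phi$, that is, if and only if*
$$x_{ks}>0\ \Longrightarrow\ \frac{g_{ks}}{T_s(x)}=\max_t\frac{g_{kt}}{T_t(x)}.\tag{1}$$
*Almost surely the NE is unique, and its support is a forest in the bipartite graph of transmitters and channels.*

Denote this NE by $x^\dagger$, and put
$$T_s=T_s(x^\dagger),\quad \beta_k=\max_s\frac{g_{ks}}{T_s},\quad y_{ks}=x^\dagger_{ks}\beta_k,\quad z_s=\frac\nu{T_s}.$$
We call $\beta_k$ the *price* of $k$. By (1), $y_{ks}$ is the share of $k$ in the level of $s$. Thus
$$\sum_sy_{ks}=\beta_k,\qquad\sum_ky_{ks}=1-z_s,\qquad u_k(x^\dagger)=\sum_sh(y_{ks}).\tag{2}$$

### B. Comparing a Profile with $x^\dagger$

Define $D(\tau)=\tau-1-\ln\tau$ and
$$V_k=\beta_k^2-\sum_sy_{ks}^2,\qquad V=\sum_kV_k,\qquad\Lambda=1+\max_s\ln\frac{T_s}\nu.$$

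**Lemma 2.** *For any profile $x$, let $\tau_s=T_s(x)/T_s$ and $R=\sum_{k,s}x_{ks}(\beta_k-g_{ks}/T_s)\ge0$. Then*
$$\sum_s(\tau_s-1)=-R,\qquad\Phi(x^\dagger)-\Phi(x)=R+\sum_sD(\tau_s).$$

*Proof.* By (2), $\sum_s\tau_s=\sum_sz_s+\sum_k\beta_k-R=S-R$. The difference of potentials is $-\sum_s\ln\tau_s$. ∎

For a CS profile $\hat x$, let $s(k)$ be the channel of $k$. Put $\hat T_s=T_s(\hat x)$, $v_k=g_{ks(k)}/T_{s(k)}$ and $\hat y_k=v_k/\tau_{s(k)}$. Then $u_k(\hat x)=h(\hat y_k)$, $R=\sum_k(\beta_k-v_k)$, and
$$\hat y_k-\beta_k=-(\beta_k-v_k)-\hat y_k(\tau_{s(k)}-1),\qquad\sum_k(\hat y_k-\beta_k)=\sum_s\frac\nu{\hat T_s}(\tau_s-1).\tag{3}$$

**Lemma 3.** *Every transmitter satisfies $u_k(x^\dagger)\le\Lambda\beta_k$. If $\beta_k<1$, then $u_k(x^\dagger)\le h(\beta_k)-V_k/2$, and for every CS profile $\hat x$,*
$$u_k(\hat x)-u_k(x^\dagger)\ge\frac{V_k}2+\frac{\hat y_k-\beta_k}{1-\beta_k}.$$

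*Proof.* The first bound follows from $h(y)\le y(1+h(y))$ and $h(y_{ks})\le\ln(1/z_s)$. The second follows from $h(y)=\sum_{j\ge1}y^j/j$ and $\beta_k^j\ge\sum_sy_{ks}^j$. For the third, bound the convex function $h$ from below by its tangent at $\beta_k$. ∎

**Lemma 4.** *For $\hat x=x^*$,*
$$\sum_k|\hat y_k-\beta_k|\le R+\sum_s|\tau_s-1|\le\sqrt{8S\Lambda V}.$$

*Proof.* For $\tau\ge1$ we have $D(\tau)\le(\tau-1)^2/2$. For $\tau<1$, the series $D(\tau)=\sum_{j\ge2}(1-\tau)^j/j$ gives
$$\tfrac12(1-\tau)^2\le D(\tau)\le\left(\tfrac12+\ln\tfrac1\tau\right)(1-\tau)^2.$$

Let each $k$ independently select channel $s$ with probability $x^\dagger_{ks}$. The resulting profile has $R=0$, $\tau_s\ge z_s$, $\mathbb E\tau_s=1$ and $\sum_s\operatorname{Var}\tau_s=V$. By Lemma 2, its expected loss of potential is at most $\Lambda V$.

Therefore $x^*$ satisfies $\sum_sD(\tau_s)\le\Lambda V$. By Lemma 2 and the Cauchy–Schwarz inequality,
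$$R+\sum_s|\tau_s-1|=2\sum_s(1-\tau_s)^+\le2\sqrt{2S\Lambda V}.$$
The first inequality of the lemma follows from (3), because the shares on a channel sum to less than one. ∎

### C. New Results on Power Splitting in $\mathcal G_{(a)}$

The *home* of $k$ is a channel maximizing $y_{ks}$, with ties broken by index. The other pairs $(k,s)$ in the support of $x^\dagger$ are *minor*, and a transmitter with a minor pair is *split*. Let $N$ be the number of minor pairs, and put
$$W=\sum_{(k,s)\text{ minor}}y_{ks},\qquad Z=\frac{\eta\ell}SW.$$
Then $Z=0$ exactly when $x^\dagger$ is a CS profile, that is, when $x^\dagger=x^*$. Lemma 1 gives $N<S$. A minor pair has $y_{ks}\le\beta_k/2$, so
$$V=\sum_{k,s}y_{ks}(\beta_k-y_{ks})\ge\sum_{\text{minor}}\frac{\beta_ky_{ks}}2\ge\sum_{\text{minor}}y_{ks}^2\ge\frac{W^2}S.\tag{4}$$

The next result says that splitting occurs, and that it is unlikely to be very small when it does.

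**Proposition 1.** *For all large $K$, all $2\le S\le K$ and all $0<b\le1/20$,*
$$\Pr(Z=0)\le\min\{1-c,\ C/\sqrt S\},\qquad\Pr(0<Z\le b^5/12)\le C(b+K^{-8}).$$

The proof is given in Appendix C.

## IV. Equilibrium Performance Analysis

### A. The High-SNR Regime

We first determine the dimensions to which the statement of [1] extends.

**Theorem 1.** *Fix $K\ge1$ and $S\ge2$.*

*(a) Let $K=S$. For almost every gain matrix, the following holds. If the $S$ channels have distinct strongest transmitters, an event of probability $S!/S^S$, then $x^\dagger$ is an NE of $\mathcal G_{(b)}$ at all large SNR. Otherwise, every NE $\hat x$ of $\mathcal G_{(b)}$ satisfies*
$$U(\hat x)-U(x^\dagger)\ge\ln\mathrm{SNR}-O(1)\qquad(\mathrm{SNR}\to\infty),$$
*with an implied constant depending on the gains.*

*(b) Let $K\ne S$. There is a nonempty open set of gain matrices for which, at all large SNR, every CS profile has a strictly smaller sum rate than $x^\dagger$.*

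The proof is given in Appendix A.

At a fixed SNR, the paradox cannot hold almost surely even for $K=S$. Suppose one transmitter has all gains close to $1$ and the others have gains close to $0$. Then $U(x^\dagger)$ is close to $S\ln(1+\mathrm{SNR}/S)$, whereas every CS profile yields about $\ln(1+\mathrm{SNR})$, which is smaller. A general result at finite SNR must therefore be probabilistic.

### B. The Paradox in Large Systems

**Theorem 2 (Main result).** *Fix any $\mathrm{SNR}>0$. There are constants $c,C,K_0>0$ and a sequence $\delta_K\to0$ such that the following hold for all $K\ge K_0$ and all $2\le S\le K$.*

1. *The expected sum rates satisfy*
$$\mathbb E\,U(x^*)-\mathbb E\,U(x^\dagger)\ge\frac{cS}{(\eta\ln S)^2}>0.$$
2. *With probability at least $1-\delta_K$, either $x^\dagger$ is itself a CS profile or $U(x^*)>U(x^\dagger)$.*
3. *The probability that $x^\dagger$ is a CS profile is at most $\min\{1-c,\ C/\sqrt S\}$.*
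4. *If $\eta\ge(\ln K)^{50}$, statements 1 and 2 remain true when $x^*$ is replaced by an NE of $\mathcal G_{(b)}$ with the smallest sum rate.*

The theorem combines Proposition 1 with the following comparison, proved in Appendix D.

**Proposition 2.** *For large $K$, there are an event $\mathcal E$ of probability $1-O(K^{-8})$, a deterministic number $\lambda\ge S/(12\eta^2\ell^2)$ and a deterministic sequence $\delta_K'\to0$ such that, on $\mathcal E$,*
$$U(x^*)-U(x^\dagger)\ge\lambda\left(\min\{Z,1\}^2-\delta_K'\right).\tag{5}$$
*If $\eta\ge L^{50}$, then (5) holds on $\mathcal E$ for every NE of $\mathcal G_{(b)}$ in place of $x^*$.*

*Proof of Theorem 2.* Statement 3 is part of Proposition 1. By (5), statement 2 can fail only outside $\mathcal E$ or when $0<Z\le\sqrt{\delta'_K}$. Both probabilities tend to zero uniformly in $S$, the second by Proposition 1.

For statement 1, fix $b$ so small that Proposition 1 gives $\Pr(Z>b^5/12)\ge c/2$ for large $K$. By (5), the event $\mathcal E$ then contributes at least $c'\lambda$ to the expected difference, for some constant $c'>0$.

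Outside $\mathcal E$, we use $U\ge0$ and
$$U(x^\dagger)\le\Phi(x^\dagger)\le\nu^{-1}\sum_k\max_sg_{ks}.$$
The right side has root mean square $O(KL)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at least $-O(LK^{-3})$. This is $o(\lambda)$ in size, since $\lambda\ge cK^{-2}$.

The same argument proves statement 4. ∎

At some loads the gain is much larger than the uniform bound of Theorem 2.

**Proposition 3.** *Fix the SNR, and let $K\to\infty$ with $K/S\to\eta_0\in(1,2)$. With probability tending to one,*
$$\frac{U(x^\dagger)}S\le\eta_0\ln\frac{\eta_0}{\eta_0-1}+o(1),\qquad\frac{U(x^*)}S\ge(2-\eta_0-o(1))\ln\ln S.$$

The proof is at the end of Appendix D.

## V. Conclusions

In the symmetric Rayleigh parallel MAC, restricting every transmitter to one channel raises the expected sum rate at the potential-maximizing equilibrium. At each fixed SNR, this holds for all but finitely many pairs $K\ge S\ge2$. The almost sure high-SNR form of the paradox holds exactly when $K=S$.

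We have not estimated $K_0$, and the value implicit in the proof is very large. The comparison of expectations in small networks at finite SNR therefore remains open. For $\eta<(\ln K)^{50}$, Theorem 2 makes no claim about equilibria other than $x^*$. Unequal bandwidths and unequal fading statistics are not covered.

## Appendix A: Proof of Theorem 1

**Case $K=S$.** A CS profile that is not a bijection has an empty channel and a shared channel. As $\nu\to0$, the SINR stays bounded on the shared channel and diverges for a transmitter moving to the empty one. So for small $\nu$ every NE $\hat x$ is a bijection, and $U(\hat x)=S\ln(1/\nu)+O(1)$.

If the strongest transmitters are distinct, assign each channel to its strongest transmitter. As $\nu\to0$, the ratio $g_{ks}/T_s(x)$ tends to $1$ on assigned pairs and to a smaller limit on the other pairs. Thus (1) holds for small $\nu$, and this CS profile is $x^\dagger$.

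Otherwise, consider a limit point of $x^\dagger$ as $\nu\to0$. It maximizes $\prod_s\sum_kx_{ks}g_{ks}$, so it uses every channel and satisfies (1) with $\nu=0$. If it had no shared channel, it would be a bijection. Then (1) would assign each channel to its strongest transmitter, a contradiction.

By compactness, there is $\alpha>0$ such that, for all small $\nu$, some channel has two entries $x^\dagger_{ks}\ge\alpha$. That channel has a bounded sum rate. Hence $U(x^\dagger)\le(S-1)\ln(1/\nu)+O(1)$.

**Case $K<S$.** Partition the channels into $K$ nonempty groups. Give transmitter $k$ gain $1$ on group $k$ and gain $1/(2S)$ elsewhere. Let each transmitter water-fill over its own group. At $\nu=0$, all channels are used and (1) holds, with strictly smaller ratios on unused pairs. This persists for nearby gains and small $\nu$. So $U(x^\dagger)=S\ln(1/\nu)+O(1)$, while a CS profile yields at most $K\ln(1/\nu)+O(1)$.

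**Case $K>S$.** Let $r=K-S+1\ge2$ and let $\alpha>0$ be small. For $k<S$, put $g_{kk}=1$. Also put $g_{1S}=1$, and set all other gains of these transmitters to $1/4$. The remaining $r$ transmitters, called weak, have gain $\alpha$ on channel $S$ and $\alpha/4$ elsewhere.

Let the weak transmitters use channel $S$, and let transmitter $k$ use channel $k$ for $2\le k<S$. Let transmitter $1$ split its power so as to equalize its ratios on channels $1$ and $S$. At $\nu=0$ this gives $x_{1S}=(1-r\alpha)/2$, and all levels lie in $[1/2,1]$. So (1) holds, with strictly smaller ratios on unused pairs. This again persists for nearby gains and small $\nu$, and
$$U(x^\dagger)\ge(S-1)\ln(1/\nu)+\ln(1/\alpha)-C,$$
where $C$ depends only on $K$ and $S$.

A CS profile has at most $S-1$ transmitters that are alone on their channels. If it has fewer, it is worse than $x^\dagger$ for small $\nu$. If it has exactly $S-1$, the other $r$ transmitters share one channel.

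If these are all weak, the sum rate on that channel is at most $C$. Otherwise it is at most $\ln(1/\alpha)+C$, but then some lone transmitter is weak and has rate at most $\ln(\alpha/\nu)+C$. In both cases $U\le(S-1)\ln(1/\nu)+C$, after enlarging $C$. Choosing $\alpha$ small completes the proof. ∎

## Appendix B: Typical Channel Realizations

From now on $K$ is large. Let $M_k=\max_sg_{ks}$, attained on channel $\pi(k)$, and put $Q_s=\sum_{\pi(k)=s}M_k$. Let $\mu_j=\mathbb EM_k^j$. Then $1\le\mu_1=\sum_{i\le S}1/i\le\ell+1$ and $\mu_2\le\mu_1^2+2$.

We call the load *heavy* if $\eta\ge L^{50}$, and in that case put
$$\xi=L^2/\sqrt\eta,\qquad\gamma=L^2\xi.$$
Otherwise the load is *moderate*. Then $\ell\sim L$, and we put
$$\varepsilon=\ell^{-3/4},\qquad m=\lceil S\exp(-\ell^{1/4}/4)\rceil.$$
At moderate load, a quantity is *negligible*, written $\mathrm{negl}$, if it is $O(S\ell^{-j})$ for every fixed $j$. The product of $m$ with fixed powers of $L$ and $\eta$ is negligible.

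### A. The Event $\mathcal E$

The event $\mathcal E$ consists of (E1), together with (E2)–(E3) at heavy load or (E4)–(E6) at moderate load.

- **(E1)** All gains are at most $G=10L$. Also $\sum_kM_k\le K(\ell+2)$, and at least $K/4$ transmitters have $M_k\in[\ell,\ell+1]$.
- **(E2)** For all $s$ and $j=1,2$, $\sum_{\pi(k)=s}M_k^j=\eta\mu_j+O(\sqrt\eta L^{j+1})$.
- **(E3)** For each $s$, at most $18\gamma\eta$ transmitters are *tied at $s$*, meaning that $|g_{ks}-\max_{t\ne s}g_{kt}|\le\gamma$.
- **(E4)** At most $m$ gains exceed $(1+\varepsilon)\ell$, and each channel equals $\pi(k)$ for at most $6L^{50}$ transmitters.
- **(E5)** Every $m\times m$ submatrix of gains has an entry of at least $(1-\varepsilon)\ell$.
- **(E6)** $\Phi(x^*)\ge S\ln(1+\ell/\nu)-4S/\ell$.

**Lemma 5.** $\Pr(\mathcal E)=1-O(K^{-8})$.

*Proof.* Some gain exceeds $G$ with probability at most $K^{-8}$. Also,
$$\Pr(\ell\le M_k\le\ell+1)=\left(1-\tfrac1{eS}\right)^S-\left(1-\tfrac1S\right)^S\ge1-\tfrac2e>\tfrac14.$$
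The rest of (E1) follows from Hoeffding's inequality, with $M_k$ truncated at $G$.

After the same truncation, the sum in (E2) has mean $\eta\mu_j+o(1)$, variance at most $\eta G^{2j}$ and summands at most $G^j$. By Bernstein's inequality, a deviation of $G^j\sqrt\eta L$ has probability at most $2e^{-L^2/4}$.

For (E3) and (E4), we use $\Pr(X\ge t)\le2^{-t}$ for a binomial variable $X$ and $t\ge6\mathbb EX$. Since $\mathbb E\exp(-\max_{t\ne s}g_{kt})=1/S$, a transmitter is tied at $s$ with probability at most $2\sinh(\gamma)/S\le3\gamma/S$. The two counts in (E4) have means $Ke^{-\ell^{1/4}}\le m/6$ and $\eta$.

A union bound shows that (E5) fails with probability at most
$$4^K\exp\left(-m^2e^{\ell^{1/4}}/S\right)\le4^K\exp\left(-Se^{\ell^{1/4}/2}\right)=O(K^{-8}).$$

For (E6), let $S$ transmitters in turn take their best unclaimed channel, and place the others arbitrarily. The claimed gains are independent variables $X_1,\dots,X_S$, where $X_j$ is a maximum of $j$ exponentials. For $t\ge0$,
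$$\sum_j\Pr(X_j<\ell-t)\le\sum_je^{-je^t/S}\le Se^{-t}.$$
Let $Y_j=\ln^+\frac{\nu+\ell}{\nu+X_j}$. Always $Y_j\le\ln(1+\ell/\nu)$, and $Y_j\le2(\ell-X_j)^+/\ell$ when $X_j\ge\ell/2$. Hence
$$\mathbb E\sum_jY_j\le2S/\ell+\sqrt S\ln(1+\ell/\nu)\le3S/\ell.$$
Hoeffding's inequality gives $\sum_jY_j\le4S/\ell$ with probability $1-O(K^{-8})$. ∎

### B. Levels and Prices on $\mathcal E$

By (1), a channel of highest level is used only by transmitters for which it is the best channel. A channel of lowest level receives the full power of all transmitters for which it is the best channel. Therefore
$$\nu+Q_{\min}\le T_s\le\nu+Q_{\max}\quad\text{for all }s.\tag{6}$$

In an NE $\hat x$ of $\mathcal G_{(b)}$, the SINR of $k$ is $\hat y_k/(1-\hat y_k)$. The equilibrium condition gives
$$\frac{g_{kt}}{\hat T_t}\le\frac{\hat y_k}{1-\hat y_k}\quad\text{for all }k,t.\tag{7}$$

**Lemma 6.** *At heavy load, put $\bar T=\eta\mu_1$. On $\mathcal E$, for every NE $\hat x$ of $\mathcal G_{(b)}$, both $T_s$ and $\hat T_s$ equal $\bar T(1+O(\xi))$. Both $\beta_k$ and $\hat y_k$ equal $(M_k/\bar T)(1+O(\xi))$.*

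*Proof.* The claims on $T_s$ and $\beta_k$ follow from (6) and (E2). Taking $t=\pi(k)$ in (7), and using $g_{ks(k)}\le M_k\le G$, gives
$$\hat T_{s(k)}\le\hat T_{\pi(k)}+G,\qquad\hat y_k\ge\frac{M_k}{\hat T_{\pi(k)}+G}.\tag{8}$$

Let $J=\lceil\sqrt\eta\rceil$ and $A_j=\{s:\hat T_s\le\hat T_{\min}+jG\}$. If $\pi(k)\in A_j$, then $s(k)\in A_{j+1}$. Summing the shares of these transmitters gives, for $0\le j<J$,
$$|A_{j+1}|\ge|A_j|\,\frac{Q_{\min}}{\hat T_{\min}+JG}.$$
Since $|A_0|\ge1$ and $|A_J|\le S$, we obtain $\hat T_{\min}\ge S^{-1/J}Q_{\min}-JG$.

Similarly, let $B_j=\{s:\hat T_s\ge\hat T_{\max}-jG\}$. If $s(k)\in B_j$, then $\pi(k)\in B_{j+1}$. Summing received powers gives
$$|B_j|(\hat T_{\max}-JG-\nu)\le|B_{j+1}|Q_{\max}.$$
Hence $\hat T_{\max}\le\nu+JG+S^{1/J}Q_{\max}$.

As $S^{1/J}=1+O(L/\sqrt\eta)$, the claim on $\hat T_s$ follows from (E2). The claim on $\hat y_k$ follows from (8) and $\hat y_k\le M_k/\hat T_{\min}$. ∎

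At moderate load, call $k$ *regular* if $|\eta\beta_k-1|\le5\varepsilon$, and call $s$ *good* if $T_s\ge\eta\ell/2$.

**Lemma 7.** *At moderate load, on $\mathcal E$, we have $\Lambda=O(\ln\ell)$, and fewer than $m$ channels are not good. The number of irregular transmitters and their total price are negligible.*

*Proof.* The bound on $\Lambda$ follows from (6), (E1) and (E4). Every price is at most $G/\nu$.

Let $\beta^-$ be the $m$-th smallest price and $T^-$ the $m$-th smallest level. Since $g_{ks}\le\beta_kT_s$, (E5) gives $\beta^-T^-\ge(1-\varepsilon)\ell$. By (2), $(K-m)\beta^-\le S$, so $\eta\beta^-\le1+\varepsilon$. It follows that $T^-\ge\eta\ell/2$, which proves the claim on channels.

Call $k$ high if $\beta_k>(1+3\varepsilon)\beta^-$. By (1), a high transmitter either has a gain above $(1+\varepsilon)\ell$, or uses only the fewer than $m$ channels of level below $T^-$. So the high transmitters have total price at most $m(1+G/\nu)$. Consequently,
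$$K(1+3\varepsilon)\beta^-\ge S-\sum_sz_s-\mathrm{negl}\ge S-\frac{2\nu S}\ell-\mathrm{negl}\ge(1-\varepsilon)S.$$
Thus $\eta\beta^-\ge1-4\varepsilon$. The number of high transmitters is therefore at most $2\eta m(1+G/\nu)$. Every transmitter with price in $[\beta^-,(1+3\varepsilon)\beta^-]$ is regular, and fewer than $m$ have a smaller price. ∎

## Appendix C: Proof of Proposition 1

The proof has four steps. We first show that few pairs are close to entering or leaving the support. We then show that an equilibrium with few minor pairs can acquire one more in many ways. Throughout, $0<b\le1/5$ and $a=b/(\eta\ell)$, so that $a<1/(3\eta)$.

**First step: thresholds.** For a pair $e=(k,s)$, maximize $\Phi$ subject to $x_e=0$. By strict concavity the optimal levels $T^e_t$ are unique, and they do not depend on $g_e$. Define
$$\theta_e=T_s^e\max_{t\ne s}\frac{g_{kt}}{T^e_t}.$$
If $g_e\le\theta_e$, a restricted maximizer satisfies (1), so $x_e^\dagger=0$. Conversely, if $x_e^\dagger=0$, then $\theta_e=\beta_kT_s\ge g_e$. Given the other gains, $e$ therefore lies in the support with probability $e^{-\theta_e}$. By Lemma 1,
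$$\sum_e\mathbb E\,e^{-\theta_e}\le K+S.$$

Call $e$ *$b$-critical* if $|\ln(g_e/\theta_e)|\le a$. The conditional probability of this event is at most $3a\theta_e\exp(-\theta_ee^{-a})$. This is at most $Ca\ell e^{-\theta_e}$ if $\theta_e\le3\ell$, and at most $Ca/S$ otherwise. Summing over $e$ gives
$$\mathbb E\,\#\{b\text{-critical pairs}\}\le Ca\ell K=CbS.\tag{9}$$

Every minor pair $e=(k,s)$ with share $y=y_{ks}\le a/6$ is $b$-critical. To see this, move the power $x^\dagger_{ks}$ to the home $t$ of $k$. The levels of $s$ and $t$ are multiplied by $1-y$ and $1+y$, so the potential falls by $-\ln(1-y^2)\le2y^2$.

The restricted maximizer loses no more than this. By Lemma 2, $D(T^e_u/T_u)\le2y^2$ for every channel $u$. Now $D(e^w)\ge w^2/3$ for $w\ge-1$, and $D(e^w)\ge1/e$ for $w<-1$. Hence $|\ln(T^e_u/T_u)|\le3y$. Since $g_{kt}/T_t=g_e/T_s$,
$$g_e>\theta_e\ge T^e_s\,\frac{g_{kt}}{T^e_t}\ge g_e\exp(-6y),$$
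which proves the claim.

**Second step: admissible pairs.** Fix $0\le n\le S/400$. Let $\mathcal A$ be the event that $\mathcal E$ holds, $N\le n$, and at most $S/400$ pairs are $b$-critical.

Mark every channel used by a split transmitter. For each $b$-critical pair $(k,s)$, also mark $s$ and the home of $k$. The unmarked channels are *free*. Split transmitters have at most $2N$ support pairs, so on $\mathcal A$ at most $S/100$ channels are marked.

Call $k$ *typical* if $M_k\in[\ell,\ell+1]$ and $\beta_k\ge1/(3\eta)$. By (E1) and Lemmas 6 and 7, at least $K/5$ transmitters are typical on $\mathcal E$. At heavy load this uses $\ell/\mu_1>0.4$. By (2), a set of $j$ channels contains the whole support of at most $3\eta j$ typical transmitters.

Call $(k,s)$ *admissible* if $k$ is typical, its home $t$ is free, $s\ne t$ is free, and
$$\ell/6\le\beta_kT_s\le\ell+2.$$
On $\mathcal A$ there are at least $KS/1000$ admissible pairs, as we now check.

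At heavy load, at least $K/5-3K/100$ typical transmitters have a free home. Each has at least $0.99S-1\ge S/3$ other free channels, and $\beta_kT_s=M_k+o(1)$ by Lemma 6.

At moderate load, let $\mathcal L$ consist of the $\lfloor S/25\rfloor$ channels of lowest level. The number of typical transmitters with a free home $t\notin\mathcal L$ is at least
$$K/5-3\eta(S/100+S/25)=K/20.$$
At least $S/50$ channels $s\in\mathcal L$ are free and good. For such $k$ and $s$, we have $\ell/6\le\beta_kT_s\le\beta_kT_t=g_{kt}\le\ell+1$.

**Third step: raising one gain.** Let $e=(k,s)$ be admissible, with home $t$. Then $k$ is not split, and $\theta_e=\beta_kT_s$. Replace $g_e$ by any $g'\in(\theta_e,\theta_ee^a)$. We claim that the support of the equilibrium changes only by acquiring $e$.

Move a fraction $w$ of the power of $k$ from $t$ to $s$. The two levels are multiplied by
$$\tau_s=1+wg'/T_s,\qquad\tau_t=1-w\beta_k,$$
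and $\tau_u=1$ for all other channels. The ratio $\tau_s/\tau_t$ equals $1$ at $w=0$ and exceeds $e^{\beta_k}>e^a$ at $w=1$. So we can choose $w\in(0,1)$ with $\tau_s/\tau_t=g'/\theta_e$. Transmitter $k$ then satisfies (1).

Consider another transmitter $j$, a channel $u$ in its support and a channel $v$ outside it. All support channels of $j$ have the same factor $\tau_u$, because split transmitters avoid $s$ and $t$. If neither $u$ nor $v$ lies in $\{s,t\}$, their comparison is unchanged. Otherwise $(j,v)$ is not $b$-critical, since $s$ and $t$ are free. Then
$$\frac{g_{jv}}{\beta_jT_v}<e^{-a}<\frac{\tau_t}{\tau_s}\le\frac{\tau_v}{\tau_u}.$$
Thus $j$ also satisfies (1), and the claim follows.

**Fourth step: double counting.** Let $\mathcal A_e$ be the event that $\mathcal A$ holds and $e$ is admissible. Let $\mathcal B_e$ be the event that $N\le n+1$ and $e$ is a support pair of a split transmitter.

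Condition on all gains except $g_e$, and suppose that $\mathcal A_e$ has positive conditional probability. Then $\theta_e\in[\ell/6,\ell+2]$. By the third step, the conditional probability of $\mathcal B_e$ is at least
$$\Pr(\theta_e<g_e<\theta_ee^a)\ge e^{-\ell-2}\left(1-e^{-a\ell/6}\right)\ge\frac{cb}K.$$
Therefore $\Pr(\mathcal B_e)\ge(cb/K)\Pr(\mathcal A_e)$.

At most $2(n+1)$ of the events $\mathcal B_e$ occur together, and none occurs if $N=0$. Summing over $e$ and using the second step gives
$$2(n+1)\Pr(N\ge1)\ge cbS\Pr(\mathcal A).$$
By Lemma 5, (9) and Markov's inequality,
$$\Pr(N\le n)\le Cb+CK^{-8}+\frac{C(n+1)}{bS}\Pr(N\ge1).\tag{10}$$

Take $n=0$. The choice $b=1/(5\sqrt S)$ gives $\Pr(N=0)\le C/\sqrt S$. A small constant $b$ gives $1-\Pr(N\ge1)\le\frac12+C\Pr(N\ge1)$, and hence $\Pr(N\ge1)\ge c$. This proves the first assertion.

Now let $b\le1/20$. Then
$$\Pr(1\le N\le b^2S)\le C(b+K^{-8}).$$
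Indeed, the event is empty if $b^2S<1$, and otherwise (10) applies with $n=b^2S$.

Apply the first step with $b^3$ in place of $b$. Except with probability $Cb$, at most $b^2S/2$ minor pairs have share at most $b^3/(6\eta\ell)$. If this holds and $N>b^2S$, then $Z>b^5/12$. This proves the second assertion. ∎

## Appendix D: Proofs of Propositions 2 and 3

We work on $\mathcal E$ and treat three ranges of the load.

### A. Heavy Load

Let $\hat x$ be any NE of $\mathcal G_{(b)}$. By Lemma 6, all $\beta_k$ and $\hat y_k$ are $O(L/\eta)$.

Suppose $k$ uses a channel $s\ne\pi(k)$ in $x^\dagger$ or in $\hat x$. Then Lemma 6 gives $g_{ks}=M_k(1+O(\xi))\ge M_k-\gamma$. So $k$ is tied at both $s$ and $\pi(k)$. By (E3), all but $18\gamma K$ transmitters use only $\pi(k)$ in both profiles.

For those transmitters, $\sum_tx^\dagger_{kt}g_{kt}/\hat T_t=\hat y_k$. For the others, (7) bounds the same sum by $\hat y_k+O(L^2/\eta^2)$. Summing over $k$ gives
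$$\sum_t\frac{1-z_t}{\tau_t}\le\sum_t\left(1-\frac{z_t}{\tau_t}\right)+\Theta,\qquad\Theta=CSL^6\eta^{-3/2}.$$
By Lemma 2, this reads
$$R+\sum_t\frac{(\tau_t-1)^2}{\tau_t}=\sum_t\left(\frac1{\tau_t}-1\right)\le\Theta.\tag{11}$$

Put $w_k=\beta_k/(1-\beta_k)$ and $c_s=\sum_{s(k)=s}w_k\hat y_k$. By (3),
$$\sum_k\frac{\hat y_k-\beta_k}{1-\beta_k}=\sum_s\left(\frac\nu{\hat T_s}-c_s\right)(\tau_s-1)-\sum_kw_k(\beta_k-v_k).\tag{12}$$
The sets $\{k:s(k)=s\}$ and $\{k:\pi(k)=s\}$ differ only by transmitters tied at $s$. Lemma 6, (E2) and (E3) therefore give
$$\frac\nu{\hat T_s}-c_s=\left(\frac\nu{\bar T}-\frac{\eta\mu_2}{\bar T^2}\right)+O(L^6\eta^{-3/2}).$$
The term in parentheses is $O(1/\eta)$ and does not depend on $s$. Recall that $\sum_s(\tau_s-1)=-R$ and $\tau_s=1+O(\xi)$. By (11) and the Cauchy–Schwarz inequality, (12) is
$$O\left(L\Theta/\eta+L^6\eta^{-3/2}\sqrt{S\Theta}\right)=O(SL^9\eta^{-9/4}).$$
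Lemma 3 and (4) now yield
$$U(\hat x)-U(x^\dagger)\ge\frac S{2\eta^2\ell^2}\left(Z^2-CL^{11}\eta^{-1/4}\right).$$
Since $\eta\ge L^{50}$, this proves (5) for every NE.

### B. Moderate Load with $\eta\ge3/2$

Take $\hat x=x^*$. At most $S\le2K/3$ transmitters have $\hat y_k>1/2$, and at most $K/6$ have $\hat y_k>6/\eta$. So at least $K/6\ge m$ transmitters have SINR at most $12/\eta$. By (7) and (E5), fewer than $m$ channels have $\hat T_s<\eta\ell/24$.

Each term $(\nu/\hat T_s)(\tau_s-1)$ is at least $-1$. Thus (3) gives
$$\sum_k(\hat y_k-\beta_k)\ge-m-\frac{24\nu}{\eta\ell}\sum_s|\tau_s-1|.\tag{13}$$

Let $\omega=\eta/(\eta-1)\le3$. A regular transmitter has $\beta_k\le0.7$ and $|(1-\beta_k)^{-1}-\omega|\le C\varepsilon/\eta$. By Lemma 3,
$$u_k(x^*)-u_k(x^\dagger)\ge\frac{V_k}2+\omega(\hat y_k-\beta_k)-\frac{C\varepsilon}\eta|\hat y_k-\beta_k|.$$
For an irregular transmitter the same inequality holds up to an error $O(L^2)$, because $\beta_k\le G/\nu$ and $u_k(x^\dagger)\le\Lambda\beta_k$. By Lemma 7, these errors have a negligible sum.

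Summing over $k$ and applying (13) and Lemma 4, we obtain
$$U(x^*)-U(x^\dagger)\ge\frac V2-\frac{C\varepsilon}\eta\sqrt{S\Lambda V}-\mathrm{negl}\ge\frac V4-\frac{C\varepsilon^2\Lambda S}{\eta^2}.$$
By (4) and Lemma 7, $V\ge W/(3\eta)-\mathrm{negl}$. Hence
$$U(x^*)-U(x^\dagger)\ge\frac S{12\eta^2\ell}\left(Z-C\ell^{-1/2}\ln\ell\right),$$
which implies (5).

### C. Moderate Load with $1\le\eta<3/2$

Here the prices may be close to $1$, so we compare both sum rates with the potential. Put $\zeta=\eta-1$.

**The CS equilibrium.** Fewer than $m$ channels are empty in $x^*$. Otherwise, since $K\ge S$, at least $m$ transmitters would not be the strongest on their channels and would have SINR below $1$. By (7), their gains on the empty channels would be at most $\nu$, contradicting (E5).

A channel with $j\le1$ transmitters contributes equally to $U$ and $\Phi$. A channel with $j\ge2$ contributes at most $(j-1)\ln(1+2G/\nu)$ to $\Phi$. The sum of $j-1$ over the latter channels is at most $\zeta S+m$. By (E6),
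$$U(x^*)\ge S\ln(1+\ell/\nu)-\frac{4S}\ell-(\zeta S+m)\ln(1+2G/\nu).\tag{14}$$
This bound holds at every moderate load.

Jensen's inequality and (E1) give
$$\Phi(x^\dagger)\le S\ln\left(1+\frac{\eta(\ell+2)}\nu\right)\le S\ln(1+\ell/\nu)+\zeta S+\frac{2S}\ell.$$
With $\Delta=\Phi(x^\dagger)-U(x^\dagger)$, it follows that
$$U(x^*)-U(x^\dagger)\ge\Delta-1.1\,\zeta S\ln\ell-\frac{7S}\ell.\tag{15}$$

**The PA equilibrium.** We bound $\Delta$ from below in two ways. On each channel choose a *leader*, a transmitter with the largest share. Let $r_s$ be the sum of the other shares.

The leader has rate $-\ln(z_s+r_s)$ on $s$. The other shares are at most $1/2$, so their rates sum to at most $2r_s$. The contribution $d_s\ge0$ of channel $s$ to $\Delta$ therefore satisfies $d_s\ge\ln(1+r_s/z_s)-2r_s$.

Put $A=\ell/(2\nu)$. A good channel has $1/z_s\ge A$, and $\ln(1+Ar)\ge r\ln(1+A)$ for $r\in[0,1]$. Thus, on good channels,
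$$d_s\ge(1-o(1))\ln(1+Ar_s)\ge(1-o(1))\,r_s\ln\ell.\tag{16}$$

*First bound.* The minor pairs of non-leaders have total share at most $\sum_sr_s$. Suppose a regular leader of a good channel $s$ has a minor pair there. Its share is at most $0.51$, so $r_s\ge0.48$ and the share is at most $2r_s$. The remaining minor pairs have negligible total share by Lemma 7. Hence $W\le3\sum_sr_s+\mathrm{negl}$, and (16) gives
$$\Delta\ge\tfrac14W\ln\ell-\mathrm{negl}.\tag{17}$$

*Second bound.* Let $\kappa=1-(1-5\varepsilon)/\eta\in(0,0.34]$. Regular prices are at least $1-\kappa$.

On a good channel with $r_s\le\kappa$, the leader's share is at least $1-\kappa-1/A=(1-o(1))/\eta$. This exceeds both $1/2$ and half of any regular price. So only a negligible number of these channels have an irregular leader. Let $\mathcal S'$ be the set of the others; their leaders are distinct. By (2),
$$\sum_s(1-z_s)=\sum_k\beta_k\ge\sum_{s\in\mathcal S'}(1-z_s-r_s)+(K-|\mathcal S'|)(1-\kappa)-\mathrm{negl}.$$
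Rearranging gives
$$\sum_{s\in\mathcal S'}r_s+\kappa(S-|\mathcal S'|)\ge(1-\kappa)\zeta S-\mathrm{negl}.$$
The left side differs negligibly from $\sum_s\min\{r_s,\kappa\}$. By concavity and monotonicity,
$$\ln(1+Ar)\ge\min\{r,\kappa\}\,\frac{\ln(1+0.34A)}{0.34}.$$
Since $0.66/0.34>1.9$, (16) yields
$$\Delta\ge1.9\,\zeta S\ln\ell-\mathrm{negl}.\tag{18}$$

Insert one third of (17) and two thirds of (18) into (15). This gives
$$U(x^*)-U(x^\dagger)\ge\frac{W\ln\ell}{12}-\frac{8S}\ell\ge\frac{S\ln\ell}{12\eta\ell}\left(Z-\frac{144}{\ln\ell}\right).$$
This implies (5) and completes the proof of Proposition 2. ∎

### D. Proof of Proposition 3

The load is moderate, and (14) gives the lower bound on $U(x^*)$. Regular transmitters have $\beta_k\le(1+5\varepsilon)/\eta<1$. By Lemmas 3 and 7,
$$U(x^\dagger)\le K\,h\!\left(\frac{1+5\varepsilon}\eta\right)+\mathrm{negl}=S\left(\eta_0\ln\frac{\eta_0}{\eta_0-1}+o(1)\right).$$
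Both bounds hold on $\mathcal E$, whose probability tends to one. ∎
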